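# When Online AdaBoost Boosts: An Exact Worst-Case Analysis and an Optimal Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the online AdaBoost of Oza and Russell is a boosting algorithm, that is, whether a positive advantage for every weak learner forces a small error rate. The answer is no. Both published versions can keep a constant error rate with any number of decision stumps, on streams separable with a constant margin. For the self-normalized version we find the exact worst-case exponential rate when the advantages stay in an interval $[\gamma,\Gamma]$. For small advantages, it boosts if $\Gamma/\gamma<\sqrt2$ and fails if $\Gamma/\gamma>\sqrt2$. We then give an algorithm that does not normalize its weights. From weak learners that work only on weights of density $\delta$, it reaches error about $\delta/2$ with $\mathcal O(\gamma^{-2}\log(1/\delta))$ learners, matching the optimal batch bounds.

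## 1. Introduction

A boosting algorithm promises that if each of many weak learners beats random guessing on the weighted examples it receives, then their combination is rarely wrong. For AdaBoost (Freund & Schapire, 1997), $N$ weak hypotheses with advantage $\gamma$ give training error at most $(1-\gamma^2)^{N/2}$. Larger advantages only improve this bound.

In online learning, each example must be weighted when it arrives, before the error rates used by AdaBoost are known. Oza & Russell (2001) proposed replacing these rates with running estimates. Their algorithm, known as OzaBoost, became a standard method for data streams and the basis of much work in computer vision (Grabner & Bischof, 2006). Its justification is that it approaches AdaBoost on independent, identically distributed data when the weak learners are *lossless*, meaning that online and batch training give the same hypothesis. Pelossof et al. (2008) studied closer approximations of the same kind.

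Chen, Lin & Lu (2012) observed that such convergence does not bound the mistakes made along a general stream, and argued that imitating a batch algorithm may be the wrong goal. They adapted SmoothBoost (Servedio, 2003) instead. Assuming an advantage only on weights of density $\delta$, they obtained error about $\delta$ with $\mathcal O(1/(\delta\gamma^2))$ weak learners. Beygelzimer, Kale & Luo (2015) obtained a logarithmic number of learners under an assumption with an additive excess loss, and remarked that the other smooth boosting algorithms do not easily go online. Noarov & Roth (2026) use a single learner, in a stronger model where its feedback may depend on its own current prediction. All these works analyze new algorithms. As far as we know, the question for OzaBoost itself has remained open.

We answer it for both versions in use. We first show that both fail with ordinary decision stumps, lossless ones included, on separable data. We then determine exactly when the self-normalized version works. If all advantages stay in $[\gamma,\Gamma]$, its worst-case error decays at the rate $\min\{1,\rho\}^N$, where

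$$\rho=\frac{\sqrt{1-\gamma^2}}{2}\left(1+\frac{1+\gamma}{1+\Gamma}+(1+\gamma)(\operatorname{artanh}\Gamma-\operatorname{artanh}\gamma)\right).\tag{1}$$

This is AdaBoost's rate when $\Gamma=\gamma$, but it gets worse as $\Gamma$ grows. OzaBoost is defeated by weak learners that are, for a while, better than promised.

The difficulty goes beyond OzaBoost. We show that every algorithm whose weights are smooth at all times has a larger worst-case error than its batch counterpart, by a factor that can be of order $\log(1/\gamma)$. We therefore let some weak learners receive too little weight. The resulting algorithm uses the assumption of Chen et al., improves their dependence on $\delta$ exponentially, and halves their error. It is an online counterpart of the optimal hard-core constructions of Holenstein (2005), Barak, Hardt & Kale (2009) and Vadhan & Zheng (2013).

## 2. Online versus Batch Weighting

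Examples $(x_t,y_t)$ with $y_t\in\{-1,1\}$ arrive for $t=1,\dots,T$. Weak learner $i\in[N]$ predicts $h_t^{(i)}(x_t)\in[-1,1]$, and we write $z_t^{(i)}=y_th_t^{(i)}(x_t)$. The booster predicts from the weak predictions and the past, sees $y_t$, and gives learner $i$ a weight $w_t^{(i)}\ge0$. The *mass* and *advantage* of that learner are

$$\Lambda_t^{(i)}=\sum_{r\le t}w_r^{(i)},\qquad a_t^{(i)}=\frac1{\Lambda_t^{(i)}}\sum_{r\le t}w_r^{(i)}z_r^{(i)}.$$

In OzaBoost the weak predictions are $\pm1$, and $C=\Lambda(1+a)/2$ and $W=\Lambda(1-a)/2$ are the masses of the correct and wrong predictions. The algorithm sets $w_t^{(1)}=1$ and uses one of two rules:

$$\text{count rule: } w_t^{(i+1)}=\frac{t}{\Lambda_t^{(i)}}\cdot\frac{w_t^{(i)}}{1+a_t^{(i)}z_t^{(i)}},\qquad \text{mass rule: } w_t^{(i+1)}=\frac{w_t^{(i)}}{1+a_t^{(i)}z_t^{(i)}}.$$

The first is that of Oza & Russell (2001). The second, self-normalized, rule appears in Oza (2005) and Grabner & Bischof (2006). Learner $i$ is trained on a Poisson number of copies of the example, with mean $w_t^{(i)}$. The prediction is

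$$\operatorname{sign}\Big(\sum_{i=1}^N\operatorname{artanh}\big(a_{t-1}^{(i)}\big)\,h_t^{(i)}(x_t)\Big),$$

with any convention for ties and infinite votes. The published algorithm tests a learner after training it on the current example. Our negative results hold for either order. The upper bound in Section 4 needs the tested prediction to be the one used in the vote, as above.

To build examples, we pass to a continuous limit with $N$ fixed. Let $T=\lfloor Sn\rfloor$ and divide the scaled time $s=t/n\in[0,S]$ into finitely many phases. Each step has an independent random *type* $\tau_t$ from a finite set, whose distribution is constant within a phase. We prescribe functions $\zeta^{(i)}(\tau)\in\{-1,1\}$, each taking both values with positive probability in the first phase.

Define limiting weights $w^{(i)}(s,\tau)$ by the chosen rule, with $s$ in place of $t$, with $\zeta^{(i)}(\tau)$ in place of $z_t^{(i)}$, and with

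$$C^{(i)}(s)=\int_0^s\mathbb E_u\big[w^{(i)}(u,\tau)\mathbf 1\{\zeta^{(i)}(\tau)=1\}\big]du,$$

and similarly $W^{(i)}(s)$. This is a recursion on $i$. In the first phase the limiting weights are constant in $s$ and equal AdaBoost's weights, so $\Lambda^{(i)}(s)=s$ there.

We say that a property holds *eventually* if the probability that it holds for all $t_0\le t\le T$ tends to 1 as $t_0\to\infty$, uniformly in $n$.

**Lemma 1.** *Suppose that eventually $z_t^{(j)}=\zeta^{(j)}(\tau_t)$ for all $j<i$. Then for every function $\phi$ of the type and every $\xi>0$, eventually*

$$\Big|\sum_{r\le t}w_r^{(i)}\phi(\tau_r)-n\int_0^{t/n}\mathbb E_u\big[w^{(i)}(u,\tau)\phi(\tau)\big]du\Big|\le\xi t.$$

*The same holds with the Poisson counts in place of $w_r^{(i)}$.*

*Proof.* We use induction on $i$. For $j<i$, the functions $C^{(j)}(s)/s$ and $W^{(j)}(s)/s$ are Lipschitz and bounded away from zero. By the induction hypothesis, $C_t^{(j)}/t$ and $W_t^{(j)}/t$ are eventually within any fixed tolerance of them. Hence $w_t^{(i)}$ is eventually within any fixed tolerance of $w^{(i)}(t/n,\tau_t)$.

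A fixed initial segment contributes a bounded amount to the sum. In the remaining terms, replace the weights by their limits. These terms are bounded and independent, and their expectations sum to the integral up to $\mathcal O(1)$. Hoeffding's inequality and a union bound over $t$ give the claim. Finally, the Poisson counts differ from the weights by martingale differences whose conditional variances are eventually bounded, so their sum is eventually at most any fixed multiple of $t$. ∎

We need two identities in the limit. Write $g(a)=-\frac12\ln(1-a^2)$ and omit the index $i$ on the right. Under the mass rule,

$$d\Lambda^{(i+1)}=\frac{dC}{1+a}+\frac{dW}{1-a}=d\Lambda-\Lambda\,dg(a),$$

and therefore

$$\Lambda^{(i+1)}(s)=\Lambda(s)+\int_0^s\big(g(a(u))-g(a(s))\big)\,d\Lambda(u).\tag{2}$$

So a learner whose advantage has fallen passes on more mass than it received.

Under the count rule, $d\Lambda^{(i+1)}=\frac s2\,d\ln(CW)$. Suppose the first phase is $[0,1]$, learner $i$ has advantage $\Gamma_i$ there, and all learners toss independent fair coins on $[1,S]$. Let $\Delta_i$ be the mass that learner $i$ receives on $[1,S]$. It is split equally between $C$ and $W$, so

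$$\Delta_1=S-1,\qquad \Delta_{i+1}\le\frac S2\ln\frac{(1+\Delta_i)^2-\Gamma_i^2}{1-\Gamma_i^2},\qquad a^{(i)}(S)=\frac{\Gamma_i}{1+\Delta_i}.\tag{3}$$

The logarithm keeps $\Delta_i$ bounded, however many learners have already failed on these examples.

## 3. OzaBoost with Decision Stumps

In this section the instances lie in $\{-1,0,1\}^7$, with coordinates numbered $0,\dots,6$. Stump $j$ predicts $x_j$, and tosses a fresh fair coin if $x_j=0$. Its *score* is the sum of $yx_j$ over the learner's training examples. We allow two weak learners: the lossless one that uses a stump of highest score, and exponential weights over the scores with any fixed positive learning rate.

Labels are uniform, and $x=yv$ with $v$ independent of $y$. Let $u_1=(-1,1,1)$, $u_2=(1,-1,1)$ and $u_3=(1,1,-1)$. There are two kinds of examples.

- An *old* example has $(v_1,v_2,v_3)=u_j$ with probability $j/6$, and $v_4=v_5=v_6=0$. We specify $v_0$ below.
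- A *new* example has $v_0=\dots=v_3=0$, and $(v_4,v_5,v_6)$ uniform on $\{u_1,u_2,u_3\}$.

In both cases $\frac16\sum_{j=1}^6v_j=\frac16$. The data are thus separable with margin $1/6$, and under every weighting some stump has expected advantage at least $1/6$.

We prescribe a stump for each learner, include the learners' coins in the type, and compute the limit. It is enough to check that in this limit the prescribed stump leads all others by a constant multiple of $s$. Indeed, if the earlier learners eventually use their prescribed stumps, Lemma 1 shows that the actual lead for learner $i$ is eventually $\Omega(t)$. It then uses another stump with probability $e^{-\Omega(t)}$ at most, which is summable.

On old examples we use the three-point cycle of AdaBoost (Rudin, Daubechies & Schapire, 2004). Suppose the three patterns have relative weights $(\epsilon,\frac12-\epsilon,\frac12)$ in some order, with $\epsilon\in[\frac16,\frac15]$. This holds initially. The stump that errs on the lightest pattern has advantage $1-2\epsilon\in[\frac35,\frac23]$, and the other two have advantage at most $\frac25$. Reweighting gives weights of the same form, with

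$$\epsilon'=\frac{1-2\epsilon}{4(1-\epsilon)}\in\Big[\frac3{16},\frac15\Big].$$

*The count rule.* Take $v_0=0$, old examples on $[0,1]$, and new examples on $[1,\frac43]$. Prescribe the successive stumps of the cycle. They all toss coins on new examples, so (3) applies with $\Gamma_i\in[\frac35,\frac23]$. We have $\Delta_1=\frac13$, and $\Delta_i\le\frac53$ implies $\Delta_{i+1}\le\frac23\ln12<\frac53$.

The limiting weight of a new example does not depend on $v$. Stumps 4, 5 and 6 therefore reach score $\Delta_i/3\le\frac59$, which is below the score $\Gamma_i\ge\frac35$ of the prescribed stump. No learner switches, and all advantages stay at least $\frac35/\frac83=\frac9{40}$. On the last quarter of the stream, every weak prediction is independent of the label.

*The mass rule.* Take old examples on $[0,2]$ and new examples on $[2,4]$. On old examples, $v_0\in\{-1,1\}$ is independent of the other coordinates. It equals $-1$ with probability $\epsilon_0\le\frac1{20}$ on $[0,1]$, and with probability $\frac1{10}$ on $[1,2]$. Prescribe stump 0 for learner 1 and the stumps of the cycle for the others.

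On $[0,2]$, the advantage of learner 1 falls from $1-2\epsilon_0$ to $0.9-\epsilon_0>\frac23$, so stump 0 leads. The current mean of $v_0$ never exceeds this running advantage. Hence stump 0 has a nonpositive score for every later learner. By independence, those learners follow the cycle with constant advantages. By (2), they all have the same mass $B$ at time 2, where

$$B\ge2+g(1-2\epsilon_0)-g(0.9).$$

Choose $\epsilon_0$ so small that $B\ge2\cdot6^N$.

On $[2,4]$, each learner multiplies the expected weight by $1/(1-a^2)<6$, since $0\le a\le0.9$. Each learner $i\ge2$ thus receives at most $B$ further mass. The new stumps reach score at most $B/3<3B/5$, and the advantage stays at least $0.3$. For learner 1, the new stumps reach score $\frac23<1.7$, and the advantage stays at least $1.7/4$. Again no learner switches, and now half of the stream is predicted by coins.

The two constructions prove our first theorem.

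**Theorem 1.** *For either rule and every $N$, there are streams made of at most three i.i.d. phases and separable with margin $1/6$ on which the following holds. With either stump learner, all $N$ advantages eventually exceed $1/5$, yet the error rate of OzaBoost is at least $1/8-o(1)$ with probability tending to 1 as $T\to\infty$. For the count rule the streams do not depend on $N$. The same bound holds for any other way of combining the weak predictions.*

## 4. The Exact Rate of OzaBoost

The example for the mass rule used one almost perfect learner. We now find exactly how much variation in the advantages this rule tolerates.

Fix $0<\gamma<\Gamma<1$. A *run* is any sequence of labels and weak predictions. Let $E_N(t_0,T)$ be the largest error rate over runs of length $T$ in which $\gamma\le a_t^{(i)}\le\Gamma$ for all $i$ and all $t_0\le t\le T$, or zero if there is no such run. Define

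$$E_N=\sup_{t_0}\limsup_{T\to\infty}E_N(t_0,T).$$

Until Corollary 1 we consider the mass rule.

By (2), a learner that ends at advantage $\beta$ creates the most mass by staying at $\Gamma$ for as long as possible and then being always wrong. After a fraction $x$ of its mass, its advantage is

$$A_\beta(x)=\min\Big\{\Gamma,\frac{1+\beta}x-1\Big\}.$$

The descent starts at $x_0=(1+\beta)/(1+\Gamma)$, and the mass is multiplied by

$$\begin{aligned}\kappa(\beta)&=1-g(\beta)+\int_0^1g(A_\beta(x))\,dx=x_0+\int_{x_0}^1\frac{dx}{1-A_\beta(x)}\\&=\frac12\Big(1+\frac{1+\beta}{1+\Gamma}+(1+\beta)(\operatorname{artanh}\Gamma-\operatorname{artanh}\beta)\Big).\end{aligned}\tag{4}$$

The quantity in (1) is $\rho=\kappa(\gamma)\sqrt{1-\gamma^2}$.

**Lemma 2.** $E_N\le\big(\sqrt{1-\gamma^2}\,\max_{\beta\in[\gamma,\Gamma]}\kappa(\beta)\big)^N$.

*Proof.* Hidden constants may depend on $N,t_0,\gamma,\Gamma$. Fix a learner, omit its index, and mark the next learner with a prime. We have $\Lambda_{t-1}(a_t-a_{t-1})=w_t(z_t-a_t)$. Also $1/(1+az)=1-g'(a)(z-a)$ for $z=\pm1$. Since $g$ is convex, for $t>t_0$,

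$$w'_t=w_t-\Lambda_{t-1}g'(a_t)(a_t-a_{t-1})\le w_t-\Lambda_{t-1}\big(g(a_t)-g(a_{t-1})\big).$$

Summation by parts gives

$$\Lambda'_T\le\Lambda_T\big(1-g(a_T)\big)+\sum_{t>t_0}w_tg(a_t)+\mathcal O(1).$$

From $C_t\le C_T$ we get $a_t\le A_{a_T}(\Lambda_t/\Lambda_T)$. The function $g\circ A_{a_T}$ is nonincreasing, so the last sum is at most $\Lambda_T\int_0^1g(A_{a_T}(x))\,dx$. Thus $\Lambda'_T\le\kappa(a_T)\Lambda_T+\mathcal O(1)$. Defining $w_t^{(N+1)}$ by the same rule and iterating, we obtain

$$\Lambda_T^{(N+1)}\le(\max\kappa)^N\,T+\mathcal O(1).$$

For $t>t_0$ all weights lie in $[2^{-N},(1-\Gamma)^{-N}]$, so $a_t^{(i)}-a_{t-1}^{(i)}=\mathcal O(1/t)$. A mistake at step $t$ implies $\sum_i\operatorname{artanh}(a_{t-1}^{(i)})z_t^{(i)}\le0$, and then

$$w_t^{(N+1)}=\exp\Big(\sum_i\big[g(a_t^{(i)})-\operatorname{artanh}(a_t^{(i)})z_t^{(i)}\big]\Big)\ge e^{Ng(\gamma)-\mathcal O(1/t)}.$$

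Comparing the last two displays proves the lemma. ∎

For the converse, we let every learner make the extremal descent. The mass created in this way then hides a long stretch of useless predictions.

**Lemma 3.** *For every $\beta\in(\gamma,\Gamma)$,*

$$E_N\ge\tfrac12\big(1-\gamma/\beta\big)\,q,\qquad\text{where } q=\min\big\{1,\kappa(\beta)\sqrt{1-\beta^2}\big\}^N.$$

*Proof.* Write $\kappa=\kappa(\beta)$. Labels are uniform and independent of the $z^{(i)}$.

On $[0,1]$ the $z^{(i)}$ are independent. The variable $z^{(i)}$ has mean $\Gamma$ until time $s_i$ and equals $-1$ afterwards. The function $\Lambda^{(i)}(s)$ is continuous, strictly increasing, and determined by $s_1,\dots,s_{i-1}$. We can therefore choose the $s_i$ in turn so that $\Lambda^{(i)}(s_i)=x_0\Lambda^{(i)}(1)$. Each advantage then follows $A_\beta$, and

$$a^{(i)}(1)=\beta,\qquad\Lambda^{(i)}(1)=\kappa^{i-1}.$$

Now append a phase of length $D=(\beta/\gamma-1)q$. In it the $z^{(2j-1)}$ are independent fair signs, and $z^{(2j)}=-z^{(2j-1)}$. We show by induction on $j$ that learner $2j-1$ has expected weight at most $(1-\beta^2)^{-(j-1)}$ throughout the phase, and that both learners of pair $j$ keep their advantages in $[\gamma,\beta]$.

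The weight bound holds for $j=1$. Given the bound for $j$, learner $2j-1$ receives further mass at most

$$D(1-\beta^2)^{-(j-1)}\le(\beta/\gamma-1)\kappa^{2j-2}.$$

Its mass grows by a factor of at most $\beta/\gamma$ while $C-W$ stays fixed, so its advantage $a$ stays in $[\gamma,\beta]$. Learner $2j$ is right with relative weight $1/(1-a)$ and wrong with relative weight $1/(1+a)$. Its weighted mean at each moment is thus $a$, and its advantage $a'$ is an average of numbers in $[\gamma,\beta]$. Finally, the pair multiplies the expected weight by

$$\frac12\Big(\frac1{(1+a)(1-a')}+\frac1{(1-a)(1+a')}\Big)=\frac{1-aa'}{(1-a^2)(1-a'^2)}\le\frac1{1-\beta^2},$$

where we used $1-aa'\le1-\min\{a,a'\}^2$. This completes the induction.

In the last phase the vectors $z$ and $-z$ are equally likely, so the weak predictions are independent of the label. The limiting error rate is therefore at least $D/(2(1+D))\ge\frac12(1-\gamma/\beta)q$.

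By Lemma 1, the actual advantages are eventually arbitrarily close to their limits. To obtain runs that lie inside $[\gamma,\Gamma]$, carry out the construction with both endpoints moved slightly inwards. The bound is continuous in the endpoints. ∎

The two lemmas meet. Differentiating (4) gives

$$2\kappa'(\beta)=\frac1{1+\Gamma}+\operatorname{artanh}\Gamma-\operatorname{artanh}\beta-\frac1{1-\beta}.$$

Hence $\kappa$ is concave, and $(1+\beta)\kappa'(\beta)=\kappa(\beta)-1/(1-\beta)$. If $\rho\le1$, then $\kappa(\gamma)\le(1-\gamma^2)^{-1/2}<1/(1-\gamma)$. In that case $\kappa'(\gamma)<0$, and the maximum in Lemma 2 is attained at $\gamma$. Taking $\beta$ close to $\gamma$ in Lemma 3 now gives our main result.

**Theorem 2.** *Let $0<\gamma<\Gamma<1$, let $\rho$ be given by (1), and consider OzaBoost with the mass rule. If $\rho\le1$, then $E_N\le\rho^N$ for every $N$, and $E_N^{1/N}\to\rho$. If $\rho>1$, then $\inf_NE_N>0$.*

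For small advantages the threshold takes a simple form, and we can compare the two rules.

**Corollary 1.** *Fix $c>1$, let $\Gamma=c\gamma$, and let $\gamma\to0$.*

1. *For the mass rule with $c<\sqrt2$, we have $\rho=\exp\big(-(2-c^2+o(1))\gamma^2/2\big)$.*
2. *For the mass rule with $c>\sqrt2$, we have $\inf_NE_N\ge\frac12(1-\sqrt2/c)-o(1)$.*
3. *For the count rule with any $c>1$, we have $\inf_NE_N\ge\frac12\big(1-\frac{\ln c}{c-1}\big)-o(1)$.*

*Proof.* By (4), $\kappa(\beta)-1$ lies between $x_0(g(\Gamma)-g(\beta))$ and $g(\Gamma)-g(\beta)$. Hence

$$\ln\big(\kappa(\beta)\sqrt{1-\beta^2}\big)=\tfrac12(\Gamma^2-2\beta^2)+\mathcal O(\Gamma^3).$$

Setting $\beta=\gamma$ gives part 1. Lemma 3 with $\beta=b\gamma$, for any fixed $b\in(1,c/\sqrt2)$, gives part 2.

For part 3, take independent $z^{(i)}$ with mean $\Gamma$ on $[0,1]$ and mean zero on $[1,S]$, where

$$S=2(c-1)\Big/\ln\frac{c^2-\Gamma^2}{1-\Gamma^2}.$$

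Then $S\le(c-1)/\ln c\le c$, and $S\to(c-1)/\ln c>1$. Induction using (3) gives $\Delta_i\le c-1$, so all limiting advantages lie in $[\gamma,\Gamma]$. The error rate is at least $\frac12(1-1/S)$. Move the endpoints inwards as in Lemma 3. ∎

## 5. An Online Boosting Algorithm without Normalization

In each counterexample, the learners earn their advantage early and live on it later. Keeping the weights smooth does not prevent this. Suppose that for every learner and all $t\ge t_0$, a booster ensures

$$\Lambda_t>0\quad\text{and}\quad w_t\le\Lambda_t/(\delta t).\tag{5}$$

This holds whenever its distribution on each prefix is at most $1/\delta$ times the uniform one. Then $\Lambda_{t-1}\ge(1-\frac1{\delta t})\Lambda_t$, so $\Lambda_n/\Lambda_T\ge(1-o(1))(n/T)^{1/\delta}$ as $n\to\infty$.

Take random labels, and let every learner output the label up to step $n$ and output 0 afterwards. Its advantage at a step $t>n$ is $\Lambda_n/\Lambda_t$. For any fixed $S<\gamma^{-\delta}$, this stays above $\gamma$ until $T=\lfloor Sn\rfloor$ when $n$ is large. We have shown the following.

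**Proposition 1.** *For any $N$, a booster satisfying (5) can be forced to have expected error rate at least $\frac12(1-\gamma^\delta)-o(1)$ by learners whose advantages never drop below $\gamma$.*

This bound is of order $\min\{1,\delta\ln(1/\gamma)\}$, whereas a batch booster with the same smoothness reaches $\delta/2$. So we do not enforce smoothness, and only make use of it when it occurs. The next assumption is all we need. It follows from that of Chen et al. (2012) when $T$ is at least a constant times $1/(\delta\gamma^2)$, with our $\gamma$ in place of their $2\gamma$.

**Assumption 1.** *Given weights in $[0,1]$, every learner with $\Lambda_T^{(i)}\ge\delta T$ has $a_T^{(i)}\ge\gamma$.*

Algorithm 1 uses the capped weights of MadaBoost (Domingo & Watanabe, 2000) and a moving threshold, as in SmoothBoost. The first learner receives weight only about $\delta$ per example, and the scale rises along the sequence of learners on a fixed schedule. Each stage may follow its learner, abstain, or oppose the current vote.

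Opposing the vote is a batch device of Kalai & Kanade (2009). For its connection with optimal density, see Feldman (2010) and Casacuberta et al. (2025). Learning each stage's contribution online follows Beygelzimer et al. (2015), and treating prefixes as experts follows Chen et al. (2012).

**Algorithm 1** Online boosting without normalization

> **Input:** $\gamma,\delta\in(0,1)$ and the horizon $T$
> **Set:** $\mu=\gamma/4$, $\;k=\lceil8\gamma^{-2}\ln(1/\delta)\rceil$, $\;N=10k+\lceil32/\gamma^2\rceil$
> $\qquad\theta_i=-2\mu^2\max\{k-i,0\}$, and $R_j^{(i)}=0$ for $i\in[N]$, $j\in[3]$
> **for** $t=1$ **to** $T$ **do**
> $\quad f_t^{(0)}=0$
> $\quad$**for** $i=1$ **to** $N$ **do**
> $\qquad o_t^{(i)}=\big(h_t^{(i)}(x_t),\;0,\;-\operatorname{sign}f_t^{(i-1)}\big)$, where $\operatorname{sign}0=1$
> $\qquad q_t^{(i)}=$ the average of the entries $o_{t,j}^{(i)}$ with weights $\exp(\mu R_j^{(i)})$
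> $\qquad f_t^{(i)}=f_t^{(i-1)}+\mu q_t^{(i)}$
> $\quad$Predict by randomized weighted majority over $\operatorname{sign}f_t^{(i)}$, $k\le i<N$, and receive $y_t$
> $\quad$**for** $i=1$ **to** $N$ **do**
> $\qquad$Give learner $i$ the weight $w_t^{(i)}=\min\{1,\exp(\theta_i-y_tf_t^{(i-1)})\}$
> $\qquad R_j^{(i)}\leftarrow R_j^{(i)}+w_t^{(i)}y_to_{t,j}^{(i)}$ for $j\in[3]$

On a fixed stream, the weights of learner $i$ depend only on the earlier learners. A randomized weak learner therefore needs its guarantee only for weights independent of its own coins.

**Lemma 4.** *Suppose Assumption 1 holds and $T\ge36/(\delta\gamma^2)$. Then for some $k\le i<N$, the expert $\operatorname{sign}f^{(i)}$ makes at most $(1+\gamma)\delta T/2$ mistakes.*

*Proof.* Put $M=\delta T$, so that $\ln3\le\mu^2M/2$. Let $\psi(s)=e^{-s}$ for $s\ge0$ and $\psi(s)=1-s$ for $s<0$. This function is convex, and $\omega=-\psi'=\min\{1,e^{-s}\}$ has a 1-Lipschitz logarithm. Integrating gives, for $|u|\le1$,

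$$\psi(s+u)\le\psi(s)-\omega(s)u+\omega(s)u^2.\tag{6}$$

Define $\Phi_i=\sum_t\psi(y_tf_t^{(i)}-\theta_i)\ge0$. Then $\Phi_0=Te^{-2\mu^2k}\le M$.

Fix $i$. Write $\Lambda=\Lambda_T^{(i)}$, and let $R\ge0$ be the largest of the three final values $R_j^{(i)}$. Using $e^x\le1+x+x^2$, the quantity $\ln\sum_j\exp(\mu R_j^{(i)})$ increases at step $t$ by at most $\mu w_t^{(i)}y_tq_t^{(i)}+\mu^2w_t^{(i)}$. Therefore

$$\mu\sum_tw_t^{(i)}y_tq_t^{(i)}\ge\mu R-\mu^2\Lambda-\ln3.$$

By convexity, moving the threshold from $\theta_{i-1}$ to $\theta_i$ raises the potential by at most $(\theta_i-\theta_{i-1})\Lambda$. Applying (6) afterwards, with $u=\mu y_tq_t^{(i)}$, gives

$$\Phi_i-\Phi_{i-1}\le(\theta_i-\theta_{i-1}+2\mu^2)\Lambda-\mu R+\mu^2M/2.\tag{7}$$

For $i\le k$, the coefficient of $\Lambda$ is $4\mu^2$. If $\Lambda\ge M$, then $\mu R\ge\mu\gamma\Lambda=4\mu^2\Lambda$ cancels that term. Otherwise the term is at most $4\mu^2M$. Hence

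$$\Phi_k\le M+\tfrac92\mu^2Mk.$$

For $i>k$ the threshold is zero. Suppose $\operatorname{sign}f^{(i-1)}$ makes $m>(1+\gamma)M/2$ mistakes. Each has weight 1, so $\Lambda>M/2$, and opposing the vote earns $2m-\Lambda$. If $\Lambda<M$, this exceeds $\gamma\Lambda$. If $\Lambda\ge M$, the weak learner earns at least $\gamma\Lambda$. In both cases $R\ge\gamma\Lambda$, and (7) gives

$$\Phi_i-\Phi_{i-1}\le-2\mu^2\Lambda+\mu^2M/2<-\mu^2M/2.$$

There are $N-k\ge9k+2/\mu^2$ such stages. If every expert made that many mistakes, $\Phi_N$ would be negative. ∎

Randomized weighted majority, tuned to a known bound $L$ on the mistakes of the best of at most $N$ experts, makes at most $L+\sqrt{2L\ln N}+\ln N$ mistakes in expectation (Freund & Schapire, 1997). Combining this with Lemma 4 gives the guarantee.

**Theorem 3.** *Suppose Assumption 1 holds and $T\ge36/(\delta\gamma^2)$. Then Algorithm 1 uses $N=\mathcal O(\gamma^{-2}\ln(2/\delta))$ weak learners, and its expected error rate is at most*

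$$\frac{(1+\gamma)\delta}2+\sqrt{\frac{2\delta\ln N}T}+\frac{\ln N}T.$$

The leading term is optimal up to a factor $(1+\gamma)/(1-\gamma)$. To see this, take random labels and let all learners output 0 on a fixed set of $\lfloor(1-\gamma)\delta T\rfloor$ examples, and the label elsewhere. Assumption 1 holds, and any booster errs on half of that set in expectation.

For small $\gamma$ and $\delta$, the number of learners is also optimal up to a constant, among boosters in which a learner's weight does not depend on its own current prediction. Independent predictions with correlation $2\gamma$ then satisfy Assumption 1 with high probability for large $T$. Reaching error $\delta$ from such predictions takes $\Omega(\gamma^{-2}\ln(1/\delta))$ of them (Freund, 1995; Beygelzimer et al., 2015).

## 6. Conclusion

OzaBoost does not have the boosting property, even with lossless stumps on separable data. Its self-normalized version has an exact worst-case exponential rate, which equals AdaBoost's when the advantages are constant. For small advantages, the decay disappears once they vary by more than a factor of $\sqrt2$. Without normalization, an online booster can match the optimal batch results for smooth weak learners.

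Our analysis of OzaBoost is asymptotic in $T$ for each fixed $N$. It gives no useful sample bound in the regime $\rho<1$, and we have not tested the algorithms on real data. Both are natural next steps.
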